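# Evolutionary stability and fictitious play with private histories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fictitious play in a continuum population whose members are randomly matched and observe only their own opponents. For a diffusion approximation of this process, Ramsza and Seymour showed that the current distribution of strategies converges to equilibrium in 2×2 anti-coordination games. We treat symmetric games with any number of strategies, both in that approximation and in the exact process, assuming that initial weights have finite mean. Current play converges from every initial distribution if the game has a globally evolutionarily stable strategy, as all negative definite games do. Every evolutionarily stable strategy attracts locally. At a quasi-strict one the error is $O(t^{-1/2})$, and this exponent is sharp. Play also converges to a Nash equilibrium in almost every potential game. Neutral stability is not enough: in a 9-strategy zero-sum game with a unique equilibrium, there are initial distributions from which beliefs converge but play does not.

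## 1. Introduction

Under fictitious play [3] a player chooses a best reply to the frequencies of the actions she has seen. These frequencies approach equilibrium in zero-sum games [19], potential games [15] and games with an interior evolutionarily stable strategy (ESS) [10]. The actions themselves may nevertheless cycle forever [5].

In a large population with private histories, different players switch at different moments, and aggregate play has a chance to settle. Hopkins [12] related such aggregate behavior to positive definite dynamics and evolutionary stability. Ramsza and Seymour [18] derived a first-order approximation and a more accurate diffusion approximation. For the latter they proved convergence of play in 2×2 anti-coordination games, and asked whether this extends to other games and more strategies.

Among later contributions, Perepelitsa [17] proves convergence of play for the first-order equation, again in 2×2 anti-coordination games. The heterogeneous populations of [6, 13] use smoothed best replies, and so approach perturbed equilibria. Convergence of play to an ESS is known for dual averaging [7], where the regularizer and learning rate are prescribed. These results do not cover our setting. Here the smoothing comes from sampling noise, whose covariance is generated by past play and may degenerate at the boundary of the simplex.

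This paper answers the question of [18], both for the diffusion and for the exact process it approximates, when initial weights have finite mean. The main result is that whenever beliefs converge to an ESS, so does current play. It needs no interiority or genericity assumption, and it gives global convergence in all negative definite games. We also obtain the rate at a quasi-strict ESS, convergence in generic potential games, and a zero-sum counterexample.

Section 2 sets up the model. Section 3 states and discusses the results, and Section 4 concludes. The longer proofs are in the Appendices.

## 2. The model

### 2.1. General setting

The game is a symmetric 2-player game with $n\times n$ payoff matrix $A=(a_{ij})$ and strategy simplex $\triangle_n$. Equilibrium always means symmetric Nash equilibrium. A player with weights $x$ uses strategy $b(x)$, the smallest index maximizing $(Ax)_i$. The regions $\Omega_i=\{x\in\mathbb R^n:b(x)=i\}$ are convex and invariant under positive scaling.

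The population at time $t$ is a distribution $p(\cdot,t)$ of weights on $\mathbb R^n_+$. The share using strategy $i$ is $\mu_i(t)=p(\Omega_i,t)$. Except in Remark C.2, we assume the following.

**Condition 2.1.** The initial distribution $p_0$ has finite mean.

Point masses, for which the asymptotic analysis in [18] is carried out, are allowed.

### 2.2. Updating process

Each player meets opponents at rate $1/\delta$ and adds $\delta$ to the weight of the strategy she observes. This gives the *exact model*
$$\partial_tp(x,t)=\frac1\delta\sum_j\mu_j(t)\,[p(x-\delta e_j,t)-p(x,t)].\tag{1}$$
Expansion in $\delta$ gives the *diffusion model* of [18],
$$\partial_tp=\sum_j\mu_j\Big(-\partial_jp+\frac\delta2\,\partial_j^2p\Big),\qquad \mu_j\Big(p-\frac\delta2\,\partial_jp\Big)=0\ \text{ on }\{x_j=0\}.\tag{2}$$
Dividing weights and time by $\delta$, we take $\delta=1$. All results below hold for both models.

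### 2.3. Solutions

Draw $X(0)$ from $p_0$. Given $X(0)$, let $\xi_1,\dots,\xi_n$ be independent processes started at its coordinates. In the two models they have the respective forms
$$\xi(r)=x+N(r),\qquad \xi(r)=x+r+B(r)+\ell(r).\tag{3}$$
Here $N$ is a unit Poisson process, $B$ is a Brownian motion, and $\ell(r)=\max_{s\le r}(-x-s-B(s))_+$ produces reflection at $0$. In the exact model we set $\ell=0$.

For $c\in\mathbb R^n_+$, put $X(c)=(\xi_j(c_j))_j$ and let $\Phi(c)\in\triangle_n$ be the law of $b(X(c))$. As in [18, Appendix A], a solution is given by taking $p(\cdot,t)$ to be the law of $X(c(t))$, where
$$c(t)=\int_0^t\mu(s)\,ds,\qquad \mu(t)=\Phi(c(t)).\tag{4}$$
In the exact model $\Phi$ is smooth and (4) has a unique solution. In the diffusion model $\Phi$ is continuous if $p_0$ has a density, so solutions exist. Our convergence results apply to every solution of (4).

Write $\gamma(t)=c(t)/t$. Since $\mathbb E|X(c(t))/t-\gamma(t)|=O(t^{-1/2})$, individual beliefs concentrate around $\gamma(t)$. Convergence of *play* $\mu(t)$ is a stronger property than convergence of *beliefs* $\gamma(t)$.

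We need a version of the usual perturbed-leader estimate, cf. [4, 8]. Throughout, $C$ denotes a constant that may change from line to line.

**Proposition 2.2.** *There is $C$, depending only on $A$, such that for all $\nu\in\triangle_n$ and $t\ge0$,*
$$\int_0^t(\nu-\mu)\cdot A\mu\,ds\le \mathbb E\big[\max_i(AX(0))_i-\nu\cdot AX(0)\big]+C(1+\sqrt t).\tag{5}$$

*Proof.* The function $g(x)=\max_i(Ax)_i$ is convex in $x_j$, with subgradient $a_{b(x)j}$. The function $\mathbb Eg(X(c))$ is continuous in $c$, and is $C^1$ in the positive coordinates of $c$. By Lemma A.1(d),
$$\frac d{dt}\mathbb Eg(X(c(t)))\le\mu\cdot A\mu+C\sum_{j:\,c_j>0}\dot c_j/\sqrt{c_j}$$
almost everywhere. Integrate, and use $\mathbb Eg(X(c))\ge\nu\cdot A(\mathbb EX(0)+c)-C$, which follows from Lemma A.1(a). □

## 3. Discussion

### 3.1. Evolutionarily stable strategies

An equilibrium $\mu^*$ is an *ESS* if $(\mu^*-\nu)\cdot A\nu>0$ for every best reply $\nu\ne\mu^*$ to $\mu^*$. It is a *global ESS* if this holds for every $\nu\ne\mu^*$. An interior ESS is global. So is the equilibrium of a *negative definite* game, meaning one with $z\cdot Az<0$ for all $z\neq0$ with $\sum_iz_i=0$.

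**Theorem 3.1.** *Let $\mu^*$ be an ESS.*

*(i) If $\gamma(t)\to\mu^*$, then*
$$\mu(t)\to\mu^*\qquad\text{and}\qquad\int_0^t|\mu(s)-\mu^*|^2ds=O(\log^2t).$$

*(ii) If $\mu^*$ is a global ESS, these conclusions hold for every $p_0$ with finite mean.*

*(iii) For any ESS there is $\varepsilon>0$ such that they hold whenever $\mathbb E|X(0)-T\mu^*|\le\varepsilon T$ for some $T\ge1/\varepsilon$.*

Part (i) is proved in Appendix B. Here we deduce the other two parts. Put
$$L(\nu)=(\mu^*-\nu)\cdot A\mu^*\ge0,\qquad D(\nu)=L(\nu)+|\nu-\mu^*|^2.$$

**Lemma 3.2.** *There are $\kappa,\varepsilon_0>0$ such that*
$$(\mu^*-\nu)\cdot A\nu\ge\kappa D(\nu)\tag{6}$$
*whenever $L(\nu)\le\varepsilon_0$. For a global ESS, $\kappa$ can be chosen so that (6) holds for all $\nu$.*

*Proof.* The left side equals $L(\nu)+q(\nu-\mu^*)$, where $q(z)=-z\cdot Az$. As $\nu'$ ranges over the best replies to $\mu^*$, the vectors $\nu'-\mu^*$ generate a closed polyhedral cone. On this cone $q$ is positive away from $0$, so $q(z)\ge\kappa_0|z|^2$ there for some $\kappa_0>0$.

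Every $\nu$ is within distance $CL(\nu)$ of a best reply. Hence
$$q(\nu-\mu^*)\ge\tfrac12\kappa_0|\nu-\mu^*|^2-CL(\nu)^2,$$
which gives (6) for small $L(\nu)$. The last claim follows from compactness of $\{L\ge\varepsilon_0\}$. □

If $\nu$ is the law of $b(Y)$ for a random vector $Y$, then $(\mu^*-e_{b(Y)})\cdot AY\le0$ implies
$$L(\nu)\le C\,\mathbb E|Y/T-\mu^*|\qquad\text{for every }T>0.\tag{7}$$

*Proof of Theorem 3.1(ii) and (iii).* For a global ESS, (5) and (6) give $\int_0^t|\mu-\mu^*|^2=O(\sqrt t)$. Thus $\gamma\to\mu^*$, and (i) applies.

For (iii), fix a small $\rho>0$. As long as $|c(t)-t\mu^*|\le\rho(T+t)$, Lemma A.1(a) gives
$$\mathbb E|X(c(t))/(T+t)-\mu^*|\le\rho+C\sqrt\varepsilon.$$
By (7), $L(\mu(t))\le\varepsilon_0$ if $\rho$ and $\varepsilon$ are small. On this time interval, (5), (6) and the Cauchy–Schwarz inequality give
$$|c(t)-t\mu^*|^2\le Ct(\varepsilon T+1+\sqrt t)\le C\sqrt\varepsilon\,(T+t)^2,$$
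with $C$ depending only on $A$ and $\mu^*$. If $C\sqrt\varepsilon<\rho^2$, the interval cannot end. The first inequality then shows that $\gamma\to\mu^*$. □

### 3.2. Rate of convergence

Let $\mu^*$ be an equilibrium with support $S$. Write $A_S$ for the submatrix on $S\times S$, and $\Pi$ for the orthogonal projection onto $\mathcal T_S=\{z\in\mathbb R^S:\sum_iz_i=0\}$. The equilibrium is *quasi-strict* if all pure best replies to it lie in $S$. It is *regular* if, in addition, $\Pi A_S$ is invertible on $\mathcal T_S$. At an ESS, $A_S$ is negative definite on $\mathcal T_S$, so a quasi-strict ESS is regular.

With $Z$ a standard Gaussian vector in $\mathbb R^S$, define
$$\zeta=A_S\operatorname{diag}(\sqrt{\mu^*_j})Z,\qquad W(y)=\mathbb E\max_{i\in S}(y_i+\zeta_i),\qquad\Psi=\nabla W.\tag{8}$$
Thus $\Psi(y)$ is the law of the maximizing index. At a regular equilibrium there is a unique $u^*\in\mathcal T_S$ with $\Psi(A_Su^*)=\mu^*$. This fact and the next two theorems are proved in Appendix C.

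**Theorem 3.3.** *If $\mu^*$ is a quasi-strict ESS and $\gamma(t)\to\mu^*$, then*
$$\mu(t)=\mu^*+O(t^{-1/2}),\qquad c(t)=t\mu^*+\sqrt t\,u^*+O(1).\tag{9}$$
*If $u^*\ne0$, the first error is not $o(t^{-1/2})$.*

**Example 3.4.** The anti-coordination game of [18] has zero diagonal, $a_{12}>0$ and $\beta=a_{21}/a_{12}>0$. It is negative definite, with $\mu_1^*=1/(1+\beta)$. The variance of $\zeta_1-\zeta_2$ is $a_{12}^2\beta$. With $F$ the standard normal distribution function, we obtain
$$u_1^*=\frac{\sqrt\beta}{1+\beta}\,F^{-1}\Big(\frac\beta{1+\beta}\Big).$$
Hence the exponent $1/2$ is exact whenever $\beta\ne1$.

### 3.3. Potential games

A potential game has a symmetric payoff matrix after constants are added to its columns. Such additions do not affect best replies.

**Theorem 3.5.** *Let $A$ be symmetric. Suppose that every equilibrium is quasi-strict, and that $\Pi A_S$ is invertible on $\mathcal T_S$ for every nonempty $S$. Then $\mu(t)$ converges to an equilibrium for every $p_0$ with finite mean.*

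These hypotheses hold for Lebesgue-almost every symmetric matrix. Invertibility is the nonvanishing of finitely many polynomials, none of which vanishes at the identity matrix. Given invertibility, $A_S$ determines the only candidate equilibrium with support $S$. A payoff tie with $k\notin S$ is then a nontrivial affine condition on $(a_{kj})_{j\in S}$.

### 3.4. Zero-sum games

Consider nine strategies $(a,i)$, arranged in three groups $a=1,2,3$. Rock–paper–scissors is played within groups, and also between groups for smaller stakes:
$$A_{(a,i),(a',k)}=\begin{cases}R_{ik}&a=a',\\ \varepsilon R_{aa'}&a\ne a',\end{cases}\qquad R=\begin{bmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{bmatrix}.\tag{10}$$

**Theorem 3.6.** *For all sufficiently small $\varepsilon>0$, the zero-sum game (10) has a unique equilibrium $\mu^*$, which is interior and regular, and $\gamma(t)\to\mu^*$ for every $p_0$ with finite mean. In each model, however, there are such $p_0$, with positive $C^1$ density on the open orthant, for which $\mu(t)$ does not converge.*

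The proof is in Appendix D. In this game $(\mu^*-\nu)\cdot A\nu=0$ for all $\nu$, so the strict inequality defining a global ESS cannot be weakened in Theorem 3.1. Subtracting any positive multiple of the identity from $A$ restores global convergence.

The mechanism is as follows. The more often a group has been observed, the more dispersed are the accumulated payoffs of its three members. This raises the best of the three and attracts further play to the group. Payoff distortions caused by sampling are studied, for samples of fixed size, in [16].

## 4. Conclusions

For initial weights with finite mean, the convergence found in [18] extends to every game with a global ESS, locally to every ESS, and to almost every potential game. It holds for the exact process as well as for its diffusion approximation. It does not extend to all zero-sum games.

Some questions remain. We have no pointwise rate at an ESS that is not quasi-strict, and Theorem 3.5 excludes degenerate potential games. The initial distributions in Theorem 3.6 have a special symmetry, and we do not know whether play can fail to converge in a zero-sum game from an open set of initial distributions.

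## Appendix A. Estimates for the fundamental solutions

Let $k_r$ be the law of $\xi(r)$ in (3), identified with its density when convenient. We write $\|\cdot\|$ for the total variation norm and $\varphi$ for the standard normal density.

**Lemma A.1.** *The following hold uniformly in the starting point $x\ge0$.*

*(a) $\mathbb E|\xi(r)-x-r|^4\le C(1+r)^2$ and $\mathbb E\ell(\infty)\le1/2$.*

*(b) For $r\ge1$, the law $k_r$ and the normal law with mean $x+r$ and variance $r$ differ by at most $Cr^{-1/2}$ on every interval.*

*(c) The map $r\mapsto k_r$ is $C^1$ in total variation for $r>0$, with bounded derivative on each $[r_0,\infty)$, $r_0>0$.*

*(d) For $r>0$ there is a signed measure $\sigma_r$ such that, for every convex piecewise linear $g$ and every subgradient selection $g'$,*
$$-C\operatorname{Lip}(g)\,r^{-2}\le\partial_r\mathbb Eg(\xi(r))-\mathbb Eg'(\xi(r))\le\int g'\,d\sigma_r.\tag{11}$$
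*Moreover, for $\eta>0$ and bounded Lipschitz $f$,*
$$\|\sigma_r\|\le Cr^{-1/2},\quad\|(|\sigma_r|-\eta k_r)_+\|\le C_\eta r^{-2},\quad\Big|\int f\,d\sigma_r\Big|\le\operatorname{Lip}(f)+Cr^{-2}\sup|f|.\tag{12}$$

*Proof.* For $r\le1$ the second bound in (12) follows from the first. For $r\ge1$ we use $(|s|-\eta)_+\le s^4/\eta^3$.

*Exact model.* Part (a) follows from $\mathbb E(N(r)-r)^4=3r^2+r$, and (b) is the Berry–Esseen theorem. Take
$$\sigma_r=\partial_rk_r=k_r(\cdot-1)-k_r.$$
Its density relative to $k_r$ is $(N(r)-r)/r$. This gives (c) and (12). Inequality (11) follows from $g'(z)\le g(z+1)-g(z)\le g'(z+1)$.

*Diffusion model.* The variable $\ell(\infty)$ is dominated by an exponential variable of mean $1/2$, which gives (a). Put $w=(z-x-r)/\sqrt r$ and $v=(z+x+r)/\sqrt r$. The law of reflected Brownian motion with unit drift is [9]
$$\mathbb P(\xi(r)\le z)=F(w)-e^{2z}F(-v),\qquad z\ge0.$$
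Let $M(v)=F(-v)/\varphi(v)=\int_0^\infty e^{-vs-s^2/2}ds$. Then $M\le1/v$, $|M'|\le\min(1,v^{-2})$ and $|M''|\le2v^{-3}$. Since $v\ge\sqrt r$ and $e^{2z}\varphi(v)=e^{-2xz/r}\varphi(w)$, we obtain (b) and
$$k_r(z)=\frac{\varphi(w)}{\sqrt r}\,\theta,\qquad\theta=1+e^{-2xz/r}\big(1-2\sqrt rM(v)\big)\in(0,2].\tag{13}$$
Differentiation gives
$$|\partial_r\theta|\le3/r,\qquad|\partial_z\theta|\le(2x/r)e^{-2xz/r}+2\min(1,1/r).$$
The first bound proves (c). Take $\sigma_r=-\frac12\partial_zk_r$ on $(0,\infty)$. The second bound gives $\|\sigma_r\|\le Cr^{-1/2}$, because $(2x/r)e^{-2xz/r}$ has integral at most $1$.

Let $r\ge1$. For $z\ge r/2$ we have $\theta\ge2/3$ and $|\partial_z\theta|\le C/r$, so $|\sigma_r|\le(|w|/\sqrt r+C/r)k_r$. For $z<r/2$ we have $w<-\sqrt r/2$, so the mass of $|\sigma_r|$ there is exponentially small. This proves the second bound in (12).

The forward equation and the no-flux condition give $\partial_r\mathbb Eg(\xi(r))=\int g'\,d(k_r+\sigma_r)$. For bounded $f$ that is monotone or Lipschitz, integration by parts gives
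$$\int f\,d\sigma_r=\tfrac12f(0+)k_r(0)+\tfrac12\int_{(0,\infty)}k_r\,df.$$
Since $k_r(0)\le2\varphi(\sqrt r)/\sqrt r\le Cr^{-2}$, the remaining claims follow. □

## Appendix B. Asymptotic solution at an ESS

From now on, constants may depend on the solution, and $t$ is large.

### B.1. Preliminary considerations

Suppose that $\gamma(t)\to\mu^*$. Let $S$ be the support of $\mu^*$ and $J$ its complement. Then $c_j\ge t/C$ for $j\in S$. Indices with $c_j\equiv0$ contribute nothing to time derivatives and are omitted from the corresponding sums. All other $c_j$ are eventually bounded away from zero. Hence $\mu$ is eventually Lipschitz, by Lemma A.1(c), and
$$\chi(t)=\sum_{j\in J}\dot c_j/c_j^2$$
is integrable at infinity.

We replace the coordinates in $S$ by Gaussian ones. Using new independent Brownian motions, put
$$\tilde X_j=X_j(0)+c_j+B_j(c_j)\quad(j\in S),\qquad\tilde X_j=\xi_j(c_j)\quad(j\in J).$$
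Write $Z_j=B_j(c_j)/\sqrt{c_j}$ and $I=b(\tilde X)$, and let $m(t)$ be the law of $I$.

Each $\Omega_i$ meets every line in an interval. Conditioning on $X(0)$ and replacing one coordinate at a time, Lemma A.1(b) therefore gives
$$|m(t)-\mu(t)|\le Ct^{-1/2}.\tag{14}$$

For the rest of this Appendix, $\mu^*$ is an ESS. Write $d=|m-\mu^*|$ and $D(t)=D(m(t))$. By (7), $L(m)\to0$, so (6) applies to $m$.

### B.2. Growth of the best accumulated payoff

Let $G(t)=\mathbb E\max_i(A\tilde X)_i$. We claim that for every $\eta>0$,
$$\dot G\le m\cdot A\mu+\sum_{j\in S}\frac{\mu_j\,\mathbb E[a_{Ij}Z_j]}{2\sqrt{c_j}}+\eta d^2+C_\eta(t^{-1}+\chi).\tag{15}$$

For $j\in S$, the partial derivative with respect to $c_j$ is $\mathbb E[a_{Ij}(1+Z_j/(2\sqrt{c_j}))]$.

For $j\in J$, (11) bounds it by $\mathbb Ea_{Ij}+\Lambda_j$. Here $\Lambda_j$ is the integral of $a_{b(x)j}$ against $\sigma_{c_j}$ in $x_j$, averaged over $X(0)$ and the other coordinates. Let $b_S$ denote the best reply within $S$, and split
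$$a_{b(x)j}=a_{b_S(x)j}+\big(a_{b(x)j}-a_{b_S(x)j}\big).$$
The bracket vanishes unless $b(x)\in J$. Since $m(J)\le Cd$, the second bound in (12) shows that it contributes at most $C\eta d+C_\eta c_j^{-2}$.

The rows of $A_S$ are distinct, because $A_S$ is negative definite on $\mathcal T_S$. Given $X(0)$ and the coordinates in $J$, each payoff difference within $S$ is therefore Gaussian with variance at least $t/C$. Changing $x_j$ by $h$ changes its sign with probability at most $C|h|t^{-1/2}$. After averaging over $(Z_i)_{i\in S}$, the term $a_{b_S(x)j}$ is thus $Ct^{-1/2}$-Lipschitz in $x_j$. The third bound in (12) now gives
$$\Lambda_j\le Ct^{-1/2}+C\eta d+C_\eta c_j^{-2}.$$

Multiply by $\mu_j$. In the first two terms use $\mu_j\le d+Ct^{-1/2}$, and in the last use $\mu_j=\dot c_j$. Young's inequality and a change of $\eta$ give (15).

### B.3. An integral estimate

Define
$$G^*(t)=\min_{y\in\mathbb R^S}\Big\{\mathbb E\max_{i\in S}\big((A\tilde X)_i+y_i\big)-\mu^*\cdot y\Big\}\le G(t).$$
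The difference $G-G^*$ is an analogue of the Fenchel coupling of [14], for a regularizer that depends on past play.

The expression in braces is unchanged when a constant is added to $y$, and is coercive modulo constants. It is differentiable in $y$, since ties within $S$ have probability zero. Hence a minimizer $y$ exists, and the corresponding maximizing index $I^*$ has law $\mu^*$.

As a minimum of uniformly Lipschitz functions of $t$, $G^*$ is Lipschitz. Wherever it is differentiable, its derivative equals that of the function attaining the minimum. The lower bound in (11) gives, almost everywhere,
$$\dot G^*\ge\mu^*\cdot A\mu+\sum_{j\in S}\frac{\mu_j\,\mathbb E[a_{I^*j}Z_j]}{2\sqrt{c_j}}-C\chi.\tag{16}$$

We next show that $\mathbb P(I\ne I^*)\le Cd$. For $i\in S$, let $U_i=\{k\in S:y_k\ge y_i\}$. If $I\in U_i$ then $I^*\in U_i$. Consequently
$$\mathbb P(I^*\in U_i,\ I\notin U_i)=\mu^*(U_i)-m(U_i)\le Cd.$$
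Outside a null set, $I\ne I^*$ implies that $I\in J$ or $y_I<y_{I^*}$. In both cases $I\notin U_{I^*}$. Summing over $i$ proves the bound.

Splitting at $|Z_j|=2\sqrt{\log t}$, we deduce that
$$\big|\mathbb E[(a_{Ij}-a_{I^*j})Z_j]\big|\le Cd\sqrt{\log t}+Ct^{-2}.$$
Also, (6) and (14) give $(m-\mu^*)\cdot A\mu\le-\kappa D+Cdt^{-1/2}$. Subtract (16) from (15), take $\eta=\kappa/4$, and use Young's inequality:
$$\frac d{dt}(G-G^*)\le-\frac\kappa2D+C\Big(\frac{\log t}t+\chi\Big).$$
Since $G\ge G^*$, it follows that
$$\int_1^tD(s)\,ds=O(\log^2t).\tag{17}$$
Together with (14), this proves the integral bound in Theorem 3.1(i).

### B.4. Exclusion of short bursts

Estimate (17) still permits brief departures from $\mu^*$. To exclude them, we compare play with an earlier state of play, as in [20], and then use the hole-filling iteration of [21].

Let $T-T^{1/4}\le t_0\le T$. Evaluate the accumulated payoffs at time $T$ at the strategy $I(t_0)$. Apart from drift and reflection, the increments of $\tilde X$ after $t_0$ have conditional mean zero. Hence
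$$G(T)-G(t_0)\ge\int_{t_0}^Tm(t_0)\cdot A\mu\,dt-o(1).$$
The error is uniform in $t_0$ as $T\to\infty$, because each $\mathbb E\ell_j(c_j(t))$ is nondecreasing and bounded.

Combine this with (14) and (15). Terms of order $t^{-1/2}$, and $\chi$, have integral $o(1)$ over $[T-T^{1/4},T]$. Thus
$$\int_{t_0}^T(m(t_0)-m)\cdot Am\,dt\le\frac\kappa4\int_{t_0}^TD\,dt+o(1).$$
For every $\nu\in\triangle_n$, (6) and Young's inequality give
$$(\nu-m)\cdot Am=(\mu^*-m)\cdot Am-L(\nu)+(\nu-\mu^*)\cdot A(m-\mu^*)\ge\frac\kappa2D(m)-CD(\nu).$$
So there are $K>0$ and $\varepsilon_T\to0$, $\varepsilon_T\geq 0$, such that
$$\int_{t_0}^TD\,dt\le K(T-t_0)D(t_0)+\varepsilon_T.\tag{18}$$

Put $\mathcal E(h)=\int_{T-h}^TD\,dt$. If $2h\le T^{1/4}$, some $t_0\in[T-2h,T-h]$ satisfies $hD(t_0)\le\mathcal E(2h)-\mathcal E(h)$. By (18),
$$\mathcal E(h)\le\vartheta\,\mathcal E(2h)+(1-\vartheta)\varepsilon_T,\qquad\vartheta=\frac{2K}{2K+1}<1.$$
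Iterate $k=\lfloor\frac14\log_2T\rfloor$ times, starting at $h=1$. By (17),
$$\mathcal E(1)\le C\vartheta^k\log^2T+\varepsilon_T\to0,$$
since $\vartheta^k$ decays like a power of $T$. Therefore $\int_{T-1}^T|\mu-\mu^*|^2\to0$. As $\mu$ is eventually Lipschitz, $\mu(T)\to\mu^*$. This proves Theorem 3.1(i). □

## Appendix C. Asymptotic solution at a regular equilibrium

### C.1. Reduction

Let $\mu^*$ be regular. Then $\Pi\zeta$ is an invertible linear image of a standard Gaussian vector on $\mathcal T_S$, and $W$ is smooth. Differentiating the choice probabilities, as in [11] and [18, Proposition 3.3], shows that its Hessian $Q(y)$ satisfies
$$\pi\cdot Q(y)\pi=\sum_{i<k}g_{ik}(y)(\pi_i-\pi_k)^2.\tag{19}$$
Here $g_{ik}=g_{ki}$ is the standard Gaussian surface measure of the interface between the regions where $i$ and $k$ are chosen, divided by the standard deviation of $\zeta_i-\zeta_k$. Each $g_{ik}$ is positive and bounded.

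Thus $W(y)-\mu^*\cdot y$ is strictly convex on $\mathcal T_S$. It is coercive there, because $W(y)\ge\max_iy_i$. This gives existence and uniqueness of $u^*$. By convexity, $|\Psi(A_Su)-\mu^*|$ is bounded away from zero outside each neighborhood of $u^*$.

Put $s=2\sqrt t$ and $u=\Pi(c_S-t\mu^*)/\sqrt t$.

**Lemma C.1.** *Suppose that $\mu^*$ is regular and $\gamma(t)\to\mu^*$. Then $c_J$ is bounded, $\mu_J=O(1/t)$, $|u|/s\to0$, and*
$$\mu_S=\Psi(A_Su)+O\Big(\frac{1+|u|}s\Big),\qquad\frac{du}{ds}=\Psi(A_Su)-\mu^*+O\Big(\frac{1+|u|}s\Big).\tag{20}$$

*Proof.* By quasi-strictness, $b(X(c))\in J$ requires $|X(c)-c|\ge t/C$. By Lemma A.1(a), this has probability at most $\mathbb P(|X(0)|\ge t/2C)+O(t^{-2})$. This bound is integrable and is $O(1/t)$. Hence $c_J$ and $\mathbb E|X_J(c)|$ are bounded, and $c_S=t\mu^*+\sqrt t\,u+O(1)$. Also $|u|/s\le|\gamma-\mu^*|\to0$.

Up to a common constant, the payoffs $(A\tilde X)_i/\sqrt t$, $i\in S$, form the vector
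$$A_Su+A_S\operatorname{diag}(\sqrt{\gamma_j})Z+Y,$$
where $Y$ is independent of $Z$ and $\mathbb E|Y|=O(1/s)$. Replacing $\gamma$ by $\mu^*$ changes its law by $O(|\gamma-\mu^*|)=O((1+|u|)/s)$ in total variation. Removing $Y$ then changes the choice probabilities by $O(1/s)$, since $\Psi$ is Lipschitz. Finally, (14) gives $m(J)=O(1/s)$ and $m-\mu=O(1/s)$.

This proves the first formula. The second follows from $du/ds=\Pi(\mu_S-\mu^*)-u/s$. □

### C.2. Proof of Theorem 3.3

Let $f(u)=\Psi(A_Su)-\mu^*\in\mathcal T_S$. Let $H(u)$ be $W(A_Su)-\mu^*\cdot A_Su$ minus its minimum. Since $A_S$ is negative definite on $\mathcal T_S$, (20) gives, for some $\kappa_1>0$,
$$\frac{dH}{ds}=f\cdot A_S\frac{du}{ds}\le-\kappa_1|f|^2+C|f|\,\frac{1+|u|}s.\tag{21}$$
The last term tends to zero, and $|f|$ is bounded away from zero on $\{H\ge h\}$ for every $h>0$. Hence $H\to0$ and $u\to u^*$.

Near $u^*$, both $H$ and $|f|^2$ are comparable to $|u-u^*|^2$. So (21) gives $dH/ds\le-H/C+C/s^2$, and therefore $H=O(s^{-2})$. Thus $u-u^*=O(t^{-1/2})$, and Lemma C.1 yields (9).

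If $\mu-\mu^*=o(t^{-1/2})$, then $c-t\mu^*=o(\sqrt t)$, which forces $u^*=0$. □

**Remark C.2.** Convergence to an interior ESS does not need Condition 2.1. Let $g(x)=\max_i(Ax)_i-\mu^*\cdot Ax\ge0$. Apply the proof of Proposition 2.2 to the finite quantity
$$\mathbb E[g(X(c))-g(X(0))]\ge-\mathbb E\min\{g(X(0)),\,C|X(c)-X(0)|\}=-o(t).$$
With (6), this gives $\gamma\to\mu^*$. In Lemma C.1, $Y\to0$ in probability, so (20) holds with errors $o(1)$. The argument following (21) then gives $u\to u^*$ and $\mu\to\mu^*$.

### C.3. Proof of Theorem 3.5

*Beliefs.* We use the classical potential argument [15]. Put $V(\nu)=\frac12\nu\cdot A\nu$ and $\Gamma(\nu)=\max_i(A\nu)_i-\nu\cdot A\nu$. Since $\mathbb E|X(c)/t-\gamma|=O(t^{-1/2})$,
$$t\,\frac d{dt}V(\gamma)=(\mu-\gamma)\cdot A\gamma\ge\Gamma(\gamma)-Ct^{-1/2}.$$
As a function of $\log t$, the nonnegative quantity $\Gamma(\gamma)$ is therefore integrable. It is also Lipschitz, so it tends to zero. There are finitely many equilibria, and hence $\gamma$ converges to one of them, $\mu^*$, which is regular.

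*Increase of the potential along play.* Put $\nu(s)=\Psi(A_Su(s))$ and $\pi=A_S\nu$. By Lemma C.1, $\mu-\nu\to0$. Since $QA_S\mu^*=0$,
$$\frac{d\nu}{ds}=Q\pi+o(1),\qquad\frac d{ds}V(\nu)=\pi\cdot Q\pi+o(1).$$

The Gaussian isoperimetric inequality [2] states that a set of standard Gaussian measure $q$ has Gaussian perimeter at least $\varphi(F^{-1}(q))$. This is at least $\sqrt{2/\pi}\min(q,1-q)$. Applied to the region where the chosen index lies in $U\subset S$, it gives
$$\sum_{i\in U,\ k\notin U}g_{ik}\ge C^{-1}\min\{\nu(U),1-\nu(U)\}.$$
If $\pi_i>\pi_k$, choose an upper level set $U$ of $\pi$ that contains $i$ but not $k$, and across which $\pi$ drops by at least $(\pi_i-\pi_k)/n$. Then (19) gives $\pi\cdot Q\pi\ge C^{-1}\nu_i\nu_k(\pi_i-\pi_k)^2$. Hence
$$\frac d{ds}V(\nu)\ge C^{-1}\sum_{i,k}\nu_i\nu_k(\pi_i-\pi_k)^2-o(1).\tag{22}$$
The sum is a continuous function of $\nu$. By the invertibility hypothesis it has at most one zero with each support, so its zero set $\mathcal Z$ is finite.

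*Convergence.* We finish with a standard Lyapunov argument, cf. [1]. Suppose that $\nu$ does not converge. Choose $\rho>0$ such that the closed $2\rho$-balls about points of $\mathcal Z$ are disjoint and $\nu$ lies outside them at arbitrarily late times.

Let $0<\rho'<\rho$. By (22), at late times $V$ increases at a rate bounded away from zero outside the $\rho'$-balls, so $\nu$ keeps returning to these balls. The speed of $\nu$ is bounded. Thus every late excursion that leaves the $2\rho$-balls raises $V$ by at least some $\Delta>0$ independent of $\rho'$.

Choose $\rho'$ so that $V$ varies by less than $\Delta/3$ on each $\rho'$-ball. Each such excursion then ends at a ball whose center has strictly larger potential than that of the ball it left. All other excursions return to the same ball. Since $\mathcal Z$ is finite, only finitely many late excursions can leave the $2\rho$-balls, a contradiction.

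Thus $\mu$ converges. Its limit equals that of its time average, namely $\mu^*$. □

## Appendix D. Nonconvergence in the zero-sum game

### D.1. Preliminary considerations

The matrix (10) acts as $3\varepsilon R$ on vectors that are constant within groups. It acts blockwise as $R$ on vectors with zero sum in each group. Its kernel is therefore spanned by $\mathbf 1$.

An equilibrium $\nu$ satisfies $A\nu\le0$. Since $\mathbf 1\cdot A\nu=0$, this forces $A\nu=0$. So the uniform distribution $\mu^*$ is the unique equilibrium, and it is regular. As $\mu\cdot A\mu=0$, (5) gives $\max_i(A\gamma)_i=O(t^{-1/2})$, and hence $\gamma\to\mu^*$. The symmetries of $A$ act transitively on strategies, so $u^*=0$.

We now construct the initial distributions. In the diffusion model, start (3) from $X(0)=0$. In the exact model, let the coordinates of $X(0)$ be independent, each a sum of three independent uniform variables on $[0,1]$. In this Appendix, $k_r$ denotes the unconditional density of one coordinate at time $r$.

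For $z\in(0,\infty)^3$, let $X[z]=X(c)$ with $c_{(a,i)}=z_a$. Let $O_a=\bigcup_i\Omega_{(a,i)}$. Ties have probability zero, and rotation within a group preserves both $A$ and the law of $X[z]$. Hence
$$\Phi_{(a,i)}(c)=f_a(z):=\tfrac13\,\mathbb P(X[z]\in O_a).$$

Take $p_0$ to be the law of $X[z^0]$. It has finite mean and a positive $C^1$ density on the open orthant. By the Markov property and Lemma A.1(c), the unique solution from $p_0$ has $\mu_{(a,i)}(t)=f_a(z(t))$, where
$$\dot z=f(z),\qquad z(0)=z^0.$$
If $\mu(t)$ converges, its limit is $\mu^*$. Lemma C.1 then gives $u\to0$, that is,
$$z(t)=\frac t9\mathbf 1+o(\sqrt t).\tag{23}$$
We show that (23) fails for almost every $z^0$.

### D.2. A second-order expansion

Let $\psi_r$ be the normal density with mean and variance $r$. Put $\bar k_r(x)=k_r(x)$ for $x\ge0$, and $\bar k_r(x)=k_r(0)(1+x)_+$ for $x<0$. Then $\bar k_r\in W^{1,1}(\mathbb R)$, and $\|\bar k_r-k_r\|_1$ is zero or exponentially small. We claim that, as $r\to\infty$,
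$$\|k_r-\psi_r\|_1\to0,\qquad\|\partial_rk_r+\bar k_r'-\tfrac12\psi_r''\|_1=o(1/r).\tag{24}$$

In the diffusion model, (13) gives $k_r=\theta\psi_r$ on the positive half-line. Here $|\theta'|\le2/r$, $|\theta''|\le4/r^2$, and $\theta\to1$ boundedly at each point $r+w\sqrt r$ with $w$ fixed. Since $\partial_rk_r+k_r'=\frac12k_r''$ there, (24) follows by dominated convergence. The negative half-line contributes exponentially little.

In the exact model, with $j=\lfloor x\rfloor\ge0$,
$$k_r''(x)=e^{-r}\frac{r^j}{j!}\cdot\frac{(j-r)^2-j}{r^2}.$$
Stirling's formula on bounded ranges of $(x-r)/\sqrt r$, and the fourth moment bound outside them, give $\|k_r-\psi_r\|_1\to0$ and $\|k_r''-\psi_r''\|_1=o(1/r)$. Moreover,
$$\partial_rk_r(x)+k_r'(x)=k_r(x-1)-k_r(x)+k_r'(x)=\int_0^1(1-h)k_r''(x-h)\,dh.$$
A shift by $h\le1$ changes $\psi_r''$ by $O(r^{-3/2})$ in $L^1$. This proves (24).

### D.3. The divergence of the flow

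Let $\mathbf 1_a$ be the indicator vector of group $a$. Consider the vector field on $\mathbb R^9$ that equals $\mathbf 1_a$ on $O_a$. At an interface between strategies $j$ and $l$ in groups $a$ and $a'$, the jump of its normal component is proportional to
$$(e_j-e_l)\cdot A(\mathbf 1_a-\mathbf 1_{a'})=-3\varepsilon(R_{aa'}+R_{a'a})=0.$$
The field is therefore divergence free in the sense of distributions. With $p=\prod_jk_{c_j}(x_j)$ and $\bar p=\prod_j\bar k_{c_j}(x_j)$, this gives $\sum_a\sum_{j\in a}\int_{O_a}\partial_j\bar p=0$. Consequently
$$\operatorname{div}f=\frac13\sum_a\sum_{j\in a}\int_{O_a}\big(\partial_{c_j}p+\partial_j\bar p\big)\,dx.$$

Apply (24), using $\psi_r''(r+w\sqrt r)=r^{-1}(w^2-1)\psi_r(r+w\sqrt r)$. The regions $O_a$ are invariant under positive scaling and under translation along $\mathbf 1$. Along any path satisfying (23), we obtain
$$\operatorname{div}f(z(t))=\frac{\lambda(\varepsilon)+o(1)}t,\qquad\lambda(\varepsilon)=\frac32\big(\mathbb E|Z_{a^*}|^2-3\big).\tag{25}$$
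Here $Z=(Z_1,Z_2,Z_3)$ is standard Gaussian in $(\mathbb R^3)^3$, and $a^*$ is the group of $b(Z)$.

We claim that $\lambda(0)>1$. The rows of $R$ have length $\sqrt2$ and lie at mutual angles $2\pi/3$ in the plane $\mathbf 1^\perp$. Polar coordinates in this plane give
$$\max_i(RZ_a)_i=2\sqrt{E_a/\omega_a},\qquad|Z_a|^2=2E_a+N_a^2.$$
The $E_a$ are standard exponential, the $N_a$ are standard normal, $\omega_a\in[1,4]$, and all these variables are independent. At $\varepsilon=0$ the group $a^*$ maximizes $E_a/\omega_a$, so $\lambda(0)=3(\mathbb EE_{a^*}-1)$. Now
$$\mathbb E[E_{a^*}\mid\omega]=\sum_a\int_0^\infty xe^{-x}\prod_{a'\ne a}\big(1-e^{-x\omega_{a'}/\omega_a}\big)dx
=3-\sum_{a<a'}\frac{\omega_a^2+\omega_{a'}^2}{(\omega_a+\omega_{a'})^2}+\frac{\sum_a\omega_a^2}{(\sum_a\omega_a)^2}.$$
In each pair the larger $\omega$ is at most $4$ times the smaller, and in some pair it is at most twice the smaller. The expression is therefore at least
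$$3-2\cdot\frac{17}{25}-\frac59+\frac13=\frac{319}{225}>\frac43.$$
Thus $\lambda(0)>1$. Ties have probability zero at $\varepsilon=0$, so dominated convergence gives $\lambda(\varepsilon)>1$ for all small $\varepsilon>0$.

### D.4. Volume expansion

Fix $1<\lambda'<\lambda(\varepsilon)$. For a positive integer $T$, let $K_T$ be the set of $z^0$ with $|z^0|\le T$ such that
$$|z(t)-(t/9)\mathbf 1|\le\sqrt t\quad\text{and}\quad\operatorname{div}f(z(t))\ge\lambda'/t\qquad\text{for all }t\ge T.$$
These sets are measurable. By (25), their union contains every $z^0$ satisfying (23).

Suppose that $K_T$ has positive volume. By Liouville's formula, its image at time $t\geq T$ has volume at least $t^{\lambda'}/C$. On the other hand, $\sum_af_a=1/3$, so $\sum_az_a(t)-t/3$ is constant along solutions. The image therefore lies in the intersection of a slab of bounded thickness with a ball of radius $\sqrt t$. This intersection has volume $O(t)$, a contradiction.

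Every $K_T$ is thus a null set, and $\mu(t)$ fails to converge for almost every $z^0$. This proves Theorem 3.6. □
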